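\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{A bang-bang theorem for drives with backlash}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a motor with a bounded scalar control that drives a load through a gap, with absolutely inelastic shocks at the ends of the gap. The load is a linear system of any dimension; if the gap has no damping, a nonlinearity acting along the contact force is allowed. Motions of such systems may have infinitely many shocks and need not be determined by the control. We prove that every motion avoiding an explicit critical set, given by four equations in the state space, can be replaced by a motion with the same duration and end points that has finitely many shocks and switchings. For bounded durations, their number is bounded uniformly on compact sets disjoint from the critical set. The new control determines its motion uniquely. In particular, this applies to time-optimal motions that avoid the critical set. For the standard two-inertia drive with viscous friction on the load the critical set is empty, and the minimum time function is subanalytic on its sublevel sets. Two examples show that, for smooth data, neither the critical set nor the restriction on the nonlinearity can be dropped.
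\end{abstract}

\section{Introduction}

A gear with backlash pushes its load only when the gap between the teeth is closed; see the survey \cite{NG}. Informally, a drive with backlash is a system
$$
\dot x=F(x,y,\dot y)+bN,\qquad \ddot y=h(x,y,\dot y)+u-N,\qquad -\delta\le y\le 0,\quad |u|\le 1 .
$$
Here $x$ is the state of the load, $y$ is the position of the motor in the gap and $N$ is the reaction of the walls. When the motor hits a wall, $\dot y$ drops to zero. The theory of such equations goes back to Schatzman \cite{Sch}, Moreau \cite{Mor} and Monteiro Marques \cite{MM}. For a $C^\infty$ force, shocks may accumulate and the Cauchy problem may have several solutions, while for analytic data the solution is unique \cite{Bal}.

De Pinho, Ferreira and Smirnov \cite{PFS} posed the time-optimal problem for systems with inelastic shocks and proposed necessary conditions for it. They point to the lack of uniqueness as a basic difficulty. They also leave open the description of the optimal motions, even for a piston inside a cylinder. The two questions are connected. An optimal control is a priori only measurable, so analyticity of the data does not by itself prevent the accumulation of shocks or the loss of uniqueness.

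Without walls the situation is classical. Time-optimal controls of a controllable linear system with one input have finitely many switchings \cite{PBGM}. Sussmann \cite{Sus} proved a bang-bang theorem with uniform bounds for a class of nonlinear systems. On the other hand, switchings may accumulate because of a quadratic term \cite{Ful,ZB} or of a state constraint of order three \cite{Rob,Wang}. For systems with shocks, the hybrid maximum principle \cite{DK,COS} takes the finiteness of their number as a hypothesis. Clark and Oprea \cite{CO} showed that, for a bouncing ball, this may exclude the optimal motion. Penalizing the number of events gives motions that are only approximately optimal \cite{CGPT}. We do not know of an earlier theorem bounding the number of shocks needed to reach a point exactly and in minimum time.

In this paper we prove such a theorem (Theorem \ref{main}). We assume that the load is linear. If there is no damping in the gap, a nonlinear term directed along $b$ may be added. The function $h$ is any $C^2$ function. We show that a motion of duration $T$ lying in a compact set disjoint from a critical set $\Sigma$ can be replaced by a concatenation of at most $N_0(1+T)$ elementary arcs, with the same duration and end points. The constant $N_0$ depends only on the system and on the compact set. The set $\Sigma$ consists of the states where a free motion with $u=\pm1$ has contact of order at least four with a wall. It is empty for the usual two-inertia drive with viscous friction on the load, and it has two points for the piston of \cite{PFS}. Nothing is assumed about controllability, normality, or the set of contact times.

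It follows that, if some time-optimal motion avoids $\Sigma$, then there is one with finitely many shocks which is the only solution for its control (Theorem \ref{opt}). For analytic data, reachable sets that stay in a compact set disjoint from $\Sigma$ are subanalytic (Theorem \ref{sub}). As in \cite{Sus} and \cite{PFS}, the statements concern some optimal motion, not all of them. We do not know whether $\Sigma$ can be removed when all the data are linear.

As in \cite{PFS}, we use approximating problems, but we keep the walls rigid and relax the bound on the control instead. We count the shocks before passing to the limit, so that the degeneration of multipliers does no harm. The necessary conditions of \cite{PFS} are not used; in contrast with them, our multiplier for $\dot y$ jumps at shocks. The main point is that it may pay to use the motor as a hammer, withdrawing it in order to strike. We show that on suitable time ranges a normalized Hamiltonian $Q\ge2$ satisfies, up to small errors,
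$$
Q_{\rm after\ a\ blow}\le 1+\log Q_{\rm before} ,
$$
so that hammering cannot go on for long. These ranges are found by splitting the time axis into intervals where a polynomial behaves like a monomial, a device borrowed from harmonic analysis \cite{CRW}.

\vspace{3mm}

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $a_\pm=\max\{\pm a,0\}$, and $\chi_E$ for the characteristic function of $E$. The length of an interval $J$ is $|J|$, and $\|f\|_J$ is the essential supremum of $|f|$ on $J$. Functions of bounded variation are right-continuous.

\section{Definition of solution}

Let $D=[-\delta,0]$ with $\delta>0$, or $D=]-\infty,0]$. Let $z=(x,y,w)\in R^n\times D\times R$, $n\ge1$. We consider the system
\begin{eqnarray}
&& dx=F(z)dt+b\,d\nu,\qquad F(z)=Ax+e+b\,(\psi(x)+a_0y+a_1w),\label{s1}\\
&& \dot y=w,\qquad dw=(h(z)+u)dt-d\nu,\label{s2}\\
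&& y(t)\in D,\qquad y(t)\in\partial D\ \Longrightarrow\ w(t)=0.\label{s3}
\end{eqnarray}
The measure $d\nu$ is nonnegative on $\{y=0\}$, nonpositive on $\{y=-\delta\}$ and zero elsewhere. The matrix $A$, the vectors $e,b$ and the numbers $a_0,a_1$ are constant. We assume throughout that $h$ and $\psi$ are of class $C^2$ and that
\begin{equation}\label{alt}
\psi=0\quad\text{or}\quad a_1=0 .
\end{equation}
The form of $F$ says that the motor acts on the load only through the joint, which may contain a spring and a damper.

A \emph{solution} on $[0,T]$ corresponding to an integrable function $u$ is a function $z$ of bounded variation satisfying \eqref{s1}--\eqref{s3} with some measure $d\nu$ on $]0,T]$. These are the MSMM solutions of \cite{PFS}. If $|u|\le1$, we call $(z,u)$ a \emph{process}. Two processes are \emph{equivalent} if they have the same duration, initial state and final state.

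We set $v=h(z)+u$. A \emph{contact time} is a time at which $y\in\partial D$, and $Z$ is the set of contact times. A \emph{flight} is a component of $]0,T[\setminus Z$. A \emph{shock} is an atom of $d\nu$.

\begin{definition}
An \emph{arc} of a process is an open time interval of one of the following types:
\begin{itemize}
\item \emph{free}: $d\nu=0$, and $u\equiv1$ or $u\equiv-1$;
\item \emph{locked}: $y\in\partial D$, and $u\equiv1$ or $u\equiv-1$;
\item \emph{idle}: $y\in\partial D$, $d\nu=0$ and $u=-h(z)$.
\end{itemize}
A process \emph{has at most $k$ arcs} if $k$ arcs cover $[0,T]$ up to finitely many points.
\end{definition}

Such a process has at most $k$ shocks, since an arc contains none.

\begin{lemma}\label{rep}
For every solution, $d\nu$ is the sum of $v\chi_Zdt$ and of the atoms $w(t_1-0)$ at the right ends $t_1\in Z$ of the flights. In particular,
\begin{equation}\label{apr}
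|w(t)|+\int_{]0,t]}|d\nu|\le|w(0)|+\int_0^t|v|ds .
\end{equation}
\end{lemma}

\begin{proof}
We have $w=0$ on $Z$ and $\dot w=v$ on each flight. Every flight, except possibly one starting at $0$, starts with $w=0$. Hence $w$ is the sum of its restrictions to the flights, and this series converges in variation. It remains to differentiate it term by term.
\end{proof}

When $D=]-\infty,0]$, put $\Pi(z)=(x+bw,\,y,\,yw)$. This map is one-to-one on the states allowed by \eqref{s3}.

\begin{lemma}\label{comp}
Let $D=]-\infty,0]$ and let $h,\psi$ be bounded. Let $z_i$ be solutions on $[0,T]$ with a common initial state, and let $u_i\to u$ weakly in $L_2$. The coefficient $a_0$ may depend on $i$ if it converges. Then a subsequence of $z_i$ converges almost everywhere to a solution $z$ on $[0,T[$ corresponding to $u$. Moreover, $\Pi(z_i)\to\Pi(z)$ uniformly and $d\nu_i\to d\nu$ in the weak* topology.
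\end{lemma}

\begin{proof}
By \eqref{apr} and the Gronwall inequality, $z_i$ and $\nu_i$ are bounded in $BV$. The functions $\Pi(z_i)$ and, by Lemma \ref{rep}, $(w_i)_-$ are absolutely continuous with derivatives bounded in $L_2$. By the theorems of Helly and Arzel\`a--Ascoli we can pass to the limit in \eqref{s1}, \eqref{s2} and in the relations $y\le0$, $d\nu\ge0$, $y\,d\nu=0$. No atom appears at $0$: either $y(0)<0$, or $w(0)=0$ and \eqref{apr} applies. The limit $w_-$ is continuous. If $y(t)=0$ and $t>0$, then $w(t-0)\ge0$, so $w_-(t)=0$. Since $y\le0$, this gives $w(t)=0$.
\end{proof}

\section{Approximating problem}

The construction is local. We fix a point $\bar z$ and treat two settings together:
\begin{itemize}
\item[(W)] $D=]-\infty,0]$ and $\bar z=(\bar x,0,0)$;
\item[(F)] there are no walls, $d\nu=0$, $\bar z$ is arbitrary and $\Pi(z)=z$.
\end{itemize}
Changing $h$ and $\psi$ far from $\bar z$, we assume that they have compact support. Let $r>0$ be small. Consider a process with duration $0<T\le r$, initial state $z_0$, $|z_0-\bar z|\le r$, and final state $z_1$.

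Let $\varepsilon>0$. If $a_0=a_1=0$, we replace $a_0$ by $\varepsilon$. Fix a real number $\mu_0$ which is not an eigenvalue of $A$ and satisfies $a_0+a_1\mu_0\ne0$. We add to the load the coordinate
$$
dx^0=(\mu_0x^0+\psi(x)+a_0y+a_1w)dt+d\nu,\qquad x^0(0)=0 .
$$
The enlarged system has again the form \eqref{s1}, and we keep the letters $x,A,e,b,F$ for it. The functions $h$, $\psi$ and $\Pi$ do not involve $x^0$. Put $\Psi(u)=\frac12(|u|-1)_+^2$. The approximating problem is
\begin{multline}\label{cost}
\int_0^S\Psi(u)dt+\tfrac12|\Pi(z(S))-\Pi(z_1)|^2+\tfrac12(S-T)^2\\
-\varepsilon\,(x^0(S)+w(S))\to\min .
\end{multline}
The minimum is taken over $S\in[0,2T]$, all $u\in L_2$, and all corresponding solutions with $z(0)=z_0$. Since $u$ is unconstrained, we may regard $(y,\nu)$ as the unknown: it determines $v$, then $x$, and then $u=v-h(z)$.

The pair $(y,\nu)$ of the given process has cost $O(\varepsilon)$. By \eqref{apr}, the last term of \eqref{cost} is $O(\varepsilon)(1+\|u\|_{L_2})$. Any solution can be continued beyond $S$ with $v=0$. Hence Lemma \ref{comp}, or its obvious analogue in (F), gives a minimizer. For it, the first three terms of \eqref{cost} are $O(\varepsilon)$. Until the end of Section 5, $(z,u,S)$ denotes this minimizer.

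The letter $C$ and the symbol $O$ denote bounds depending only on the system and on $\bar z$. For small $\varepsilon$ we have $0<S<2T$ and, by \eqref{apr}, $|z(t)-\bar z|\le Cr$. We write $h(t)$ for $h(z(t))$. Put $\phi=\Psi'(u)$, so that $u={\rm sign}\,\phi+\phi$ whenever $\phi\ne0$. Define $p$ by
$$
\dot p=-(\nabla_xF)^*p-\phi\,\nabla_xh ,
$$
where $-p(S)$ is the gradient in $x$ of the terminal cost. If $(y,\nu)$ is frozen after time $t$, the remaining cost is a $C^1$ function of $x(t)$ with gradient $-p(t)$. We have
\begin{equation}\label{small}
\|\phi\|_{L_2}+\max|p|\le C\sqrt\varepsilon .
\end{equation}
Set
$$
\beta_j=\langle p,(-A)^jb\rangle,\qquad \alpha_j=a_0\beta_j-a_1\beta_{j+1},\qquad\beta=\beta_0,\qquad\alpha=\alpha_0 .
$$
Thus $\beta(t)$ is the marginal gain from an impulse given to the load at time $t$. Using \eqref{alt}, we get
\begin{equation}\label{jets}
\dot\beta_j=\beta_{j+1}+O(|\beta|+|\phi|),\qquad\dot\alpha_j=\alpha_{j+1}+O(|\alpha|+|\phi|).
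\end{equation}
By the Cayley--Hamilton theorem, $\beta_{n+1}$ is a fixed linear combination of $\beta_0,\dots,\beta_n$, and likewise for $\alpha_{n+1}$. Let $\pi$ be the characteristic polynomial of the original matrix. Then $\langle p,\pi(A)b\rangle=\pi(\mu_0)p^0$ is a combination of $\beta_0,\dots,\beta_n$, and $\pi(\mu_0)(a_0+a_1\mu_0)p^0$ is the same combination of $\alpha_0,\dots,\alpha_n$. Since $p^0(t)=\varepsilon\exp(\mu_0(S-t))$, we obtain
\begin{equation}\label{nontriv}
(\beta_0,\dots,\beta_n)(t)\ne0,\qquad(\alpha_0,\dots,\alpha_n)(t)\ne0\qquad\text{for all }t .
\end{equation}

For the minimizer we do not count $S$ as a contact time. An \emph{excursion} is a flight $]t_0,t_1[$ with $t_0,t_1\in Z$; at most two flights are not excursions. For an excursion we put
$$
L=t_1-t_0,\qquad W=w(t_1-0)\ge0,\qquad f^+=f(t_0+0),\qquad f^-=f(t_1-0),
$$
and $\|f\|=\|f\|_{]t_0,t_1[}$. Note that
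\begin{equation}\label{ret}
\int_{t_0}^{t_1}(t_1-t)v\,dt=0,\qquad\int_{t_0}^{t_1}v\,dt=W .
\end{equation}
Finally, let $G(t)=S-T-\langle p(t),F(z(t))\rangle$ and
\begin{eqnarray*}
&&\Phi(h,\phi)=\max_{\lambda\in R}\,(\phi\lambda-\Psi(\lambda-h))=h\phi+|\phi|+\tfrac12\phi^2,\\
&&\Gamma(h,\beta)=\max_{\lambda\ge0}\,(\beta\lambda-\Psi(\lambda-h)).
\end{eqnarray*}

\begin{lemma}\label{nc}
The minimizer has the following properties.
\begin{enumerate}
\item[(i)] On each flight, $\phi$ is of class $C^1$ up to the ends, $\sigma=\dot\phi+\phi\,\partial_wh$ is absolutely continuous, and $\dot\sigma=\alpha+O(|\phi|)$.
\item[(ii)] For each excursion, $\phi^-\ge\beta(t_1)$, with equality if $W>0$. If $W=0$ and another flight starts at $t_1$, then $\sigma(t_1+0)\le\sigma^-$.
\item[(iii)] For each excursion, $G(t_0)=\Phi(h(t_0),\phi^+)$ and
\begin{equation}\label{land}
G(t_1)=\Phi(h(t_1),\phi^-)+W\big(\beta_1(t_1)-\sigma^-+O(|\beta(t_1)|)\big).
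\end{equation}
\item[(iv)] On $Z$ we have $G\ge\Gamma(h,\beta)$, with equality on every nondegenerate segment contained in $Z$. Almost everywhere on $Z$, the maximum defining $\Gamma$ is attained at $\lambda=v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Vary $(y,\nu)$ in a direction $(\zeta,\mu)$, where $\zeta$ vanishes near $0$ and $S$, and $d\dot\zeta+d\mu=v'dt$ with $v'\in L_2$. By the definition of $p$, the derivative of the cost is
\begin{equation}\label{var}
\int\big(\phi\,(v'-\zeta\partial_yh-\dot\zeta\partial_wh)-\beta\,(a_0\zeta+a_1\dot\zeta)\big)dt-\int\beta\,d\mu .
\end{equation}
Take $d\mu=0$ and $\zeta$ smooth with support in a flight. Then \eqref{var} vanishes, so $\dot\sigma=\phi\,\partial_yh+a_0\beta-a_1\dot\beta$ in the sense of distributions. Together with \eqref{alt} this gives (i). It also shows that on a flight the first integrand in \eqref{var} is the derivative of $\phi\dot\zeta-(\sigma+a_1\beta)\zeta$.

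Next take $\zeta\le0$ supported just before $t_1$, with $\zeta(t_1)=0$ and $\dot\zeta(t_1-0)=1$, and let $d\mu$ be the unit atom at $t_1$. Then \eqref{var} equals $\phi^--\beta(t_1)$. This direction is admissible, and so is its opposite if $W>0$. If $W=0$ and a flight starts at $t_1$, then $d\nu=0$ near $t_1$. We can then take $d\mu=0$ and a smooth $\zeta\le0$ with $\zeta(t_1)=-1$, $\dot\zeta(t_1)=0$. Now \eqref{var} equals $\sigma^--\sigma(t_1+0)$. This proves (ii).

A compact part of a flight may be replaced by a nearby motion of any nearby duration, with the same initial state and the same final $(y,w)$. The rest of $(y,\nu)$ is then shifted in time. We apply the classical maximum principle with free time \cite{PBGM} to this problem. It is normal, since $u$ is unconstrained and the final $x$ is free. Its adjoint vector is $(p,-\sigma-a_1\beta,\phi)$, and the transversality condition for the duration reads
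$$
\langle p,F(z)\rangle-(\sigma+a_1\beta)w+\Phi(h,\phi)=S-T .
$$
Let $t\to t_0$ and $t\to t_1$. At $t_1$ the state jumps by $W(b,0,-1)$. Hence $\langle p,F\rangle$ jumps by $W(-\beta_1+O(|\beta|))$ and $h$ jumps by $O(W)$. Using (ii), we get (iii).

At any $t\in Z$ we can insert an interval of length $\tau$ on which $y=0$ and $d\nu=\lambda\,dt$, $\lambda\ge0$. The cost changes by
$$
\tau\big(G(t)-\beta(t)\lambda+\Psi(\lambda-h(t))\big)+o(\tau).
$$
Hence $G\ge\Gamma$. Inside a segment contained in $Z$ we can also delete a short interval. This gives $G\le\Gamma$ at Lebesgue points and, by continuity, on the whole segment. Finally, the directions $\zeta=0$, $d\mu=(\lambda-v)\chi_Edt$, with $E\subset Z$ and $\lambda\ge0$, are admissible by Lemma \ref{rep}. So, almost everywhere on $Z$, $(\phi-\beta)(\lambda-v)\ge0$ for all $\lambda\ge0$. By concavity this is the last assertion of (iv).
\end{proof}

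We record three consequences. By (i), if $J$ is a segment in the closure of a flight and $s,t\in J$, then
\begin{equation}\label{basic}
\dot\phi(t)=\sigma(s)+\int_s^t\alpha\,dt'+O(\|\phi\|_J).
\end{equation}
By (iv), at almost every contact time with $h>-1$,
\begin{equation}\label{cont}
|\phi|\le|\beta|,\qquad u=\begin{cases}1+\beta,&\beta>0,\\ \max\{-h,-1+\beta\},&\beta<0.\end{cases}
\end{equation}
By (ii)--(iv), if $W>0$ and $\Gamma(h,\beta)=\Phi(h,\beta)$ at $t_1$, then
\begin{equation}\label{key}
\sigma^-\le\beta_1(t_1)+C|\beta(t_1)| .
\end{equation}

\section{Main assumption}

Define the \emph{critical set}
$$
\Sigma=\{z~:~y\in\partial D,\ \ w=0,\ \ |h(z)|=1,\ \ \langle\nabla_xh(z),F(z)\rangle=0\}.
$$
At these states the free motion with $u=1$ or $u=-1$ satisfies $\dot y=\ddot y=\dddot y=0$. Our main assumption will be that the given trajectory does not meet $\Sigma$. It allows accumulating shocks, grazing, and loss of contact under a saturated control. The set $\Sigma$ is computed directly from the data.

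\begin{example}\label{ex1}
The standard two-inertia drive is
$$
\ddot Y=u-c_1\dot Y-N,\qquad M\ddot X=-c_2\dot X+N,\qquad y=Y-X\in D .
$$
It has the form \eqref{s1}--\eqref{s3} with $x=(X,V)$, $V=\dot X$, $d\nu=(1+1/M)Ndt$ and $h=(c_2/M-c_1)V-c_1w$. When $w=0$ we have $\langle\nabla_xh,F\rangle=-c_2h/M$. So $\Sigma$ is empty if $c_2>0$. It is also empty if $c_1=c_2=0$.
\end{example}

\begin{example}\label{ex2}
The piston and the spring-mounted cylinder of \cite[Example 2]{PFS} obey
$$
M\ddot X=c_1(\dot Y-\dot X)-kX-c_2\dot X+N,\qquad\ddot Y=c_1(\dot X-\dot Y)+u-N,
$$
with $Y\le X$ and $k>0$. In the same variables, $\psi=0$ and
$$
h=(kX+c_2V)/M-c_1(1+1/M)w .
$$
The set $\Sigma$ consists of the two points given by $y=w=0$ and $(kX+c_2V,\,kV)=\pm(M,c_2)$.
\end{example}

\section{The number of shocks}

We start with a lemma that replaces the usual count of zeros of a quasi-polynomial. Let $f_0,\dots,f_d$ be absolutely continuous functions with no common zero on an interval of length at most one, and put $f_{d+1}=0$. Given $C_0$, call a segment $J$ of length $\rho$ \emph{tame} if
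\begin{equation}\label{tame}
\rho^j\|\dot f_j-f_{j+1}\|_J\le C_0\max_i\rho^i\|f_i\|_J,\qquad j=0,\dots,d .
\end{equation}

\begin{lemma}\label{mono}
For every $\theta\in\,]0,1/2[$ and every $k$ there is a number $k'=k'(d,C_0,\theta,k)$ with the following property. Among any $k'$ distinct points there are $t_*,s_1,\dots,s_k$ such that:
\begin{enumerate}
\item[(a)] the $s_i$ lie on one side of $t_*$ and $|s_{i+1}-t_*|\ge2|s_i-t_*|>0$;
\item[(b)] there is a nonzero monomial $P(t)={\rm const}\cdot(t-t_*)^m$, $m\le d$, such that
$$
|J|^j\|f_j-P^{(j)}\|_J\le\theta|P(t)|,\qquad j=0,\dots,d,
$$
whenever $t$ lies between $s_1$ and $s_k$ and the segment $J$ joining $t_*$ to $t$ is tame.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide the convex hull of the points into four equal parts, keep the points of the most populated part, and repeat. This gives nested sets whose diameters decrease by a factor of at least four. Choose $t_*$ in the last set having two points, and take in each set the point farthest from $t_*$. The distances of these points from $t_*$ decrease by a factor of at least two. Half of them lie on one side. So we obtain a sequence satisfying (a) whose length tends to infinity with $k'$.

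Let $P_*(t)=\sum_jf_j(t_*)(t-t_*)^j/j!$ and $E(\rho)=\max_j\rho^j|f_j(t_*)|$. Let $J$ be a tame segment of length $\rho$ with an end at $t_*$. Integrating \eqref{tame} for $j=d,d-1,\dots,0$, we get
$$
\max_j\rho^j\|f_j-P_*^{(j)}\|_J\le(d+1)C_0\,\rho\max_j\rho^j\|f_j\|_J .
$$
Since $\rho^j\|P_*^{(j)}\|_J\le3E(\rho)$, for small $\rho$ the left side is at most $6(d+1)C_0\rho E(\rho)$. Therefore the inequality in (b) holds if $\rho$ is small enough and one term $\rho^m|f_m(t_*)|$ exceeds all the others by a large enough factor. Here $P$ is the corresponding term of $P_*$, and both thresholds depend only on $d,C_0,\theta$.

The ratio of two nonzero terms is a constant times a nonzero integer power of $\rho$. So the remaining values of $\log\rho\le0$ are covered by at most $(d+1)^2$ intervals of bounded length. On each complementary interval, $m$ is constant. A long enough sequence satisfying (a) has $k$ members in one of these complementary intervals.
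\end{proof}

In what follows, ``bounded'' means bounded independently of $\varepsilon$ and of the given process. By Lemma \ref{nc}(i) and \eqref{jets}, every segment in a flight is tame for $(\phi,\sigma,\alpha_0,\dots,\alpha_n)$. These functions have no common zero by \eqref{nontriv}. Applying Lemma \ref{mono} to the zeros of $\phi$, we conclude that
\begin{equation}\label{zeros}
\text{the number of zeros of $\phi$ on a flight is bounded.}
\end{equation}

For the rest of this section we work in (W), with $\bar z\notin\Sigma$ and $\bar h=h(\bar z)\ge-1$. Put
$$
c=\langle\nabla_xh(\bar z),F(\bar z)\rangle,\qquad g=h+1,\qquad\eta=\varepsilon^{1/4}.
$$
Thus $c\ne0$ if $|\bar h|=1$. The symbol $o(1)$ denotes a quantity that is uniformly as small as we wish when $r$, $\theta$ and the other parameters indicated below are fixed small enough, and $\varepsilon$ is then taken small enough. A \emph{span} is a segment with both ends in $Z$.

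On a span $[t',t'']$ we have $\int v\,dt=\int_{]t',t'']}d\nu\ge0$, so $\int|v|dt\le2\int v_+dt$. By \eqref{apr},
\begin{equation}\label{drift}
h(t)=h(t')+c\,(t-t')+o(t''-t')+O\Big(\int_{t'}^{t''}v_+ds\Big),\qquad t\in[t',t''].
\end{equation}

Consider an excursion with $h(t_0)>-1$ and $h(t_1)>-1$. Then $\phi^+\le0$, since otherwise $v>0$ and $y>0$ just after $t_0$. We call the excursion a \emph{blow} if $\phi^->0$, \emph{passive} if $\phi\le0$ throughout, and \emph{braked} otherwise. A braked excursion has zeros $\tau_1<\tau_2$ of $\phi$ in $[t_0,t_1]$ with $\phi>0$ between them.

\begin{lemma}\label{est}
Every such excursion satisfies
\begin{equation}\label{phib}
\|\phi\|\le C(\|\beta\|+L\|\beta_1\|).
\end{equation}
For a blow, $W>0$, $\phi^-=\beta(t_1)$ and \eqref{key} holds. For a braked excursion,
\begin{equation}\label{brake}
\|\phi\|_J\le2|J|^2\|\alpha\|_J\quad\text{whenever}\quad[\tau_1,\tau_2]\subset J\subset[t_0,t_1].
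\end{equation}
Passive excursions occur only if $\bar h\ge1$.
\end{lemma}

\begin{proof}
Put $B_0=\|\beta\|+L\|\beta_1\|$ and note that $L\|\alpha\|\le CB_0$.

Consider a blow. If $W=0$, then $z$ is continuous at $t_1$ and $v^->0$, so that $y>0$ just before $t_1$. Hence $W>0$ and $\beta(t_1)=\phi^->0$. As $h(t_1)>-1$, we have $\Gamma=\Phi$ at $t_1$, and \eqref{key} holds. The function $\phi$ vanishes somewhere and $\dot\phi$ is positive somewhere. By \eqref{basic} and \eqref{key},
$$
\|\phi\|\le L\|\dot\phi\|\le CL(\|\beta_1\|+B_0+\|\phi\|),
$$
which gives \eqref{phib}.

For a braked excursion, both $\phi$ and $\dot\phi$ have zeros in $J$. So \eqref{basic} gives \eqref{brake}, and \eqref{phib} follows.

On a passive excursion $v=h-1+\phi$. Since $v$ is positive somewhere, $\bar h\ge1$. We may suppose that $B_0/\|\phi\|$ is less than a small constant, which we include in $o(1)$; otherwise \eqref{phib} holds. By Lemma \ref{nc}(ii), $|\phi^-|\le B_0$. Hence \eqref{basic} gives
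$$
\dot\phi=(1+o(1))\sigma^-,\qquad\sigma^-L=(1+o(1))|\phi^+|=(1+o(1))\|\phi\| .
$$
We have $v^+\le0$, so $(h(t_0)-1)_+\le|\phi^+|$. Use Lemma \ref{nc}(iii) and (iv) at $t_0$, with $\lambda=(h(t_0)-1)_+$. This yields
$$
|\phi^+||v^+|-\tfrac12|\phi^+|^2=G(t_0)\ge-B_0|\phi^+| ,
$$
so $|v^+|\ge\sigma^-L/3$. Since $v$ has a zero, $\dot v\ge\sigma^-/3$ at some point, and $\|v\|\le L\|\dot v\|$. Now $\dot v=c+o(1)+O(|v|)+\dot\phi$. Either $c\ne0$, or $\bar h>1$ and $\sigma^-L\ge(\bar h-1)/2$. In both cases
$$
\dot v=c+\sigma^-+o(|c|+\sigma^-).
$$
Comparing with the point where $\dot v\ge\sigma^-/3$, we see that $\dot v>0$ on the whole excursion. Therefore $v^->0$, $0<W\le Lv^-$ and $\phi^-=\beta(t_1)$. Moreover, $h(t_1)-1+\beta(t_1)=v^-+O(W)>0$, so $\Gamma=\Phi$ at $t_1$. Now \eqref{key} gives $\|\phi\|\le2\sigma^-L\le CB_0$.
\end{proof}

Consider a span on which $h>-1$ at all contact times. By \eqref{small}, \eqref{cont} and \eqref{phib}, we have $|\phi|\le C\eta^2$ on it. By \eqref{jets}, \eqref{cont} and \eqref{phib}, every span inside it is tame for $(\beta_0,\dots,\beta_n)$.

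If this span contains sufficiently many excursions, we can apply Lemma \ref{mono} to their left ends, with $k$ as large as we wish. We get a point $t_*$, a monomial $P$ of degree $m\le n$, and the span $I$ between $s_1$ and $s_k$. At contact times $t\in I$,
\begin{equation}\label{m1}
\beta(t)=(1+o(1))P(t),\qquad\beta_1(t)=\frac{m+o(1)}{t-t_*}\,\beta(t).
\end{equation}
For an excursion in $I$, put $B=\|P\|$. By Lemma \ref{mono}, \eqref{phib} and \eqref{basic},
\begin{equation}\label{m2}
L\|\beta_1\|\le(m+o(1))B,\qquad L\|\alpha\|\le CB,\qquad\dot\phi=\sigma^-+O(B).
\end{equation}
We say that $I$ is \emph{decaying} if $m\ge1$ and $I$ lies to the left of $t_*$. In that case $B=(1+o(1))|\beta(t_0)|$. Otherwise $B=(1+o(1))|\beta(t_1)|$.

\begin{lemma}\label{pos}
The number of excursions is bounded on spans where $\beta>0$ and $g\ge\eta$ at all contact times.
\end{lemma}

\begin{proof}
Suppose that there are very many, and take $I$ as above. We may assume that on each excursion in $I$
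\begin{equation}\label{aff}
\begin{array}{l}
g\text{ differs by }o(\|g\|)\text{ from the affine interpolant of }g(t_0),\,g(t_1),\\
\text{and }g=(1+o(1))\|g\|\text{ at the end farther from }t_* .
\end{array}
\end{equation}
This is clear if $\bar h>-1$. If $\bar h=-1$, then $v_+=o(1)$, so the last term in \eqref{drift} is $o(t''-t')$. This gives \eqref{aff} when $c(t-t_*)>0$ on $I$. In the opposite case we discard the last $j$ points $s_i$, with $2^{-j}$ a small parameter. Since $g(s_k)>0$, we have $g\ge2^jL/C$ on each remaining excursion, and \eqref{aff} holds again.

By Lemma \ref{nc}(ii), every excursion in $I$ is a blow. Let $\tau$ be the first zero of $\phi$ in $[t_0,t_1]$. At contact times,
\begin{equation}\label{gam}
G\ge\Gamma(h,\beta)=g\beta+\tfrac12\beta^2=(1+o(1))g\beta .
\end{equation}

Suppose that $I$ is decaying. By \eqref{key} and \eqref{m1}, $\sigma^-<0$. Hence $\dot\phi\le CB$, and
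$$
\tfrac12g(t_0)B\le G(t_0)\le C|\phi^+|\le CB(\tau-t_0).
$$
This is impossible if $\bar h>-1$, because $L=o(1)$. If $\bar h=-1$, then $v\le-1$ on $]t_0,\tau[$. By \eqref{ret} and \eqref{aff}, $\tau-t_0\le\int v_+dt\le2Lg(t_0)$, which is again a contradiction.

So $B=(1+o(1))\beta(t_1)$. Since $\phi$ rises from $0$ to $\beta(t_1)$, \eqref{m2} shows that $\dot\phi=(1+o(1))\sigma^->0$. Writing $\tau=t_1-\vartheta L$, we get
\begin{equation}\label{slope}
\sigma^-=(1+o(1))\frac{\beta(t_1)}{\vartheta L},\qquad|\phi^+|=(1+o(1))\frac{1-\vartheta}{\vartheta}\,\beta(t_1).
\end{equation}
Put $\Lambda=L\beta_1(t_1)/\beta(t_1)$. By \eqref{key} and \eqref{m2},
$$
1\le1/\vartheta\le\Lambda+o(1)\le m+o(1).
$$
Therefore $m\ge1$, and $I$ lies to the right of $t_*$. With $q=(t_1-t_*)/(t_0-t_*)$, formula \eqref{m1} gives
\begin{equation}\label{Lam}
\Lambda=m(1-1/q)+o(1)\le\min\{n,\log q^m\}+o(1).
\end{equation}
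In particular $L\ge(t_1-t_*)/(2n)$, so $I$ contains finitely many excursions.

We have $v=\bar h-1+o(1)$ before $\tau$ and $v=\bar h+1+o(1)$ after $\tau$. By \eqref{ret}, $\vartheta^2=(1-\bar h)/2+o(1)$. Since $\vartheta\ge1/(2n)$, this excludes $\bar h\ge1$. Put
$$
\bar\vartheta=\sqrt{(1-\bar h)/2},\qquad\kappa=\bar\vartheta/(1+\bar\vartheta)\in\,]0,1/2].
$$
We claim that
\begin{equation}\label{shape}
G(t_0)\ge(\kappa-o(1))\,g(t_0)\beta(t_1),\qquad W\le(\kappa+o(1))\,Lg(t_1).
\end{equation}
Note that $G(t_0)=(1-\bar h+o(1))|\phi^+|$. Let $\bar h>-1$. By \eqref{slope} and \eqref{ret}, both $G(t_0)/\beta(t_1)$ and $W/L$ equal $2\bar\vartheta(1-\bar\vartheta)+o(1)$, while $g=2(1-\bar\vartheta^2)+o(1)$. This proves \eqref{shape}. Let $\bar h=-1$, so that $\bar\vartheta=1$ and $\kappa=1/2$. We have $v=g-2\chi_{]t_0,\tau[}+o(\eta)$. From \eqref{ret} and \eqref{aff} we get
\begin{eqnarray*}
&&2(1-\vartheta)=(1+o(1))\frac{2g(t_0)+g(t_1)}6\ge(\tfrac12-o(1))\,g(t_0),\\
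&&W=\frac1L\int_{t_0}^{t_1}(t-t_0)v\,dt\le(\tfrac12+o(1))\,Lg(t_1).
\end{eqnarray*}
With \eqref{slope}, this proves \eqref{shape} in this case too.

Define $Q=G/(\kappa g\beta)$ at the contact times in $I$. By \eqref{gam} and Lemma \ref{nc}(iv), $Q\ge1/\kappa\ge2$, and $Q=1/\kappa+o(1)$ on nondegenerate segments contained in $Z$. By \eqref{shape} and \eqref{m1}, $Q(t_0)\ge(1-o(1))q^m$. The factor of $W$ in \eqref{land} is nonnegative and equals $(\Lambda-1/\bar\vartheta+o(1))\beta(t_1)/L$. Hence
$$
Q(t_1)\le1/\kappa+\Lambda-1/\bar\vartheta+o(1)=1+\Lambda+o(1).
$$
By \eqref{Lam}, we arrive at
$$
Q(t_1)\le n+2,\qquad Q(t_1)\le1+\log Q(t_0)+o(1).
$$
For $Q\ge2$ we have $Q-1-\log Q>0.3$. Two consecutive excursions in $I$ have a common end or are separated by a segment contained in $Z$. So $Q(t_1)$ decreases by at least $1/4$ from each excursion to the next. Thus $I$ contains at most $4n+1$ excursions, which is false for large $k$.
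\end{proof}

\begin{lemma}\label{neg}
The number of excursions is bounded on spans where $\beta<0$ and $|h|<1$ at all contact times.
\end{lemma}

\begin{proof}
By Lemma \ref{est} there are no blows. On a passive excursion we would have $\bar h=1$, $v=o(1)$ and $\dot h=c+o(1)$. Since $h$ must exceed $1$ somewhere, it would be increasing, with $h^->1$ and $W\le L(h^--1)$. Then $h(t_1)=h^-+O(W)>1$, which is excluded. So all excursions are braked. Also, $\phi=0$ at almost all contact times, by \eqref{cont}.

Suppose that there are very many excursions, and take $I$ as above. Apply Lemma \ref{mono} once more, to the functions $\alpha_0,\dots,\alpha_n$ and the points $s_1,\dots,s_k$. We get a point $\tilde t_*$, a monomial $\tilde P$, and a span $\tilde I\subset I$ containing at least three of these points.

Take an excursion in $\tilde I$ and a segment $J$ as in \eqref{brake}. By \eqref{jets} and \eqref{brake}, the segment joining $\tilde t_*$ to the far end of $J$ is tame. Hence $\|\alpha-\tilde P\|_J\le\theta\|\tilde P\|_J$, and \eqref{basic} becomes
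$$
\dot\phi(t)=\sigma(s)+\int_s^t\tilde P\,dt'+o(|J|\,\|\tilde P\|_J),\qquad s,t\in J .
$$
We integrate this on $J=[\tau_1,\tau_2]$, $J=[t_0,\tau_2]$ and $J=[\tau_1,t_1]$. With errors $o(|J|^2\|\tilde P\|_J)$, we obtain respectively
\begin{eqnarray*}
&&\phi\Big(\frac{\tau_1+\tau_2}2\Big)=-\frac12\int_J\min\{t-\tau_1,\tau_2-t\}\,\tilde P\,dt,\\
&&|J|\sigma^+=-\phi^+-\int_J(\tau_2-t)\tilde P\,dt,\qquad|J|\sigma^-=\phi^-+\int_J(t-\tau_1)\tilde P\,dt .
\end{eqnarray*}
The polynomial $\tilde P$ has degree at most $n$ and constant sign on $J$. So each integral is at least $|J|^2\|\tilde P\|_J/C$ in absolute value and dominates the error. The first formula shows that $\tilde P<0$. Since $\phi^\pm\le0$, the other two give
\begin{equation}\label{signs}
\sigma^+>0>\sigma^-\quad\text{for every excursion in }\tilde I .
\end{equation}

Fix an excursion in $\tilde I$ with $t_1<\max\tilde I$. We claim that
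\begin{equation}\label{Gpos}
\phi^-<0,\qquad G(t_1)\ge\Phi(h(t_1),\phi^-)>0 .
\end{equation}
Let $W=0$. If $\phi^-=0$, then \eqref{signs} gives $\phi>0$ and $v>0$ just before $t_1$, which is impossible. So \eqref{Gpos} follows from \eqref{land}. Let $W>0$. Then $\phi^-=\beta(t_1)<0$. By \eqref{brake} and \eqref{m2}, $|\beta(t_1)|=o(B)$, so $I$ is decaying. By \eqref{m1} and \eqref{signs}, the factor of $W$ in \eqref{land} is positive, and \eqref{Gpos} follows.

The function $G$ is right-continuous. In our span it vanishes on nondegenerate segments contained in $Z$. By \eqref{brake}, it tends to zero along the left ends of excursions whose lengths tend to zero. Hence \eqref{Gpos} implies that another excursion starts at $t_1$. This excursion lies in $\tilde I$.

If $W=0$, then \eqref{signs} contradicts Lemma \ref{nc}(ii). If $W>0$, then $I$ is decaying. So \eqref{brake} and \eqref{m2}, applied to the next excursion, give $|\phi(t_1+0)|=o(|\beta(t_1)|)$. But $\Phi(h(t_1),\phi)$ is strictly increasing in $|\phi|$ for $\phi\le0$. Hence \eqref{Gpos} and Lemma \ref{nc}(iii) give $|\phi(t_1+0)|\ge|\beta(t_1)|$, a contradiction.
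\end{proof}

\section{The bang-bang theorem}

\begin{theorem}\label{main}
Consider system \eqref{s1}--\eqref{s3}, where $h,\psi\in C^2$ and \eqref{alt} holds. Let $K\subset R^n\times D\times R$ be a compact set disjoint from $\Sigma$, and let $\omega>0$. There exists $N_0$ such that every process $(z,u)$ on an interval $[0,T]$ with trajectory in $K$ is equivalent to a process $(\hat z,\hat u)$ that has at most $N_0(1+T)$ arcs and satisfies $|\hat z(t)-z(t)|\le\omega$ for all $t$.
\end{theorem}

\begin{proof}
\emph{Step 1.} Consider the minimizer of \eqref{cost} in the setting (F), or in the setting (W) with $\bar z\notin\Sigma$ and $\bar h\ge-1$. We show that $[0,S]$ splits into a bounded number of intervals of the following four kinds:
\begin{itemize}
\item the length is at most $C\eta$;
\item $d\nu=0$ and $u=\pm1+\phi$, with a fixed sign;
\item $y=0$ and $u=\pm1+\phi$, with a fixed sign;
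\item $y=0$ and $d\nu=0$.
\end{itemize}
By \eqref{zeros}, each flight splits in this way. This settles (F).

In (W), contact times with $g<\eta$ occur only if $\bar h=-1$. Let $t'<t''$ be two of them and $\rho=t''-t'$. We have $v\le g+|\phi|$, so the last term in \eqref{drift} is $o(\rho)+O(\eta^2)$ by \eqref{small}. Therefore
$$
0\le\int_{t'}^{t''}v\,dt\le\eta\rho-|c|\rho^2/3+C\eta^2 ,
$$
and $\rho\le C\eta$. We remove the convex hull of these times. On each side of it, all contact times satisfy $g\ge\eta$ and all spans are tame for $(\beta_0,\dots,\beta_n)$.

On each side, Lemma \ref{mono} with $k=2$ bounds the length of any increasing sequence of contact times $t^i$ with $\beta(t^i)\beta(t^{i+1})\le0$. So the contact times split into a bounded number of consecutive groups. Each group is a single zero of $\beta$, or $\beta$ has a strict constant sign on it. Between two consecutive groups there is at most one flight.

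In a group with $\beta>0$, the number of excursions is bounded by Lemma \ref{pos}. On the remaining intervals $y=0$ and $u=1+\phi$, by \eqref{cont}.

Consider a group with $\beta<0$. If $h<1$ on it, the number of excursions is bounded by Lemma \ref{neg}, and $d\nu=0$ on the remaining intervals by \eqref{cont}. If $h>1+\eta$ on it, there is no excursion inside it, because $v^+\ge h(t_0)-1-C\eta^2>0$. Then $y=0$ and $u=-1+\phi$. These two cases cover $\bar h\ne1$.

Let $\bar h=1$. At almost all contact times of the group, $v\le(h-1)_+=o(1)$. On an excursion, $-o(1)\le v\le3$, so by \eqref{ret}
$$
\frac16\Big(\int v_+dt\Big)^2\le\int(t_1-t)v_+dt=\int(t_1-t)v_-dt=o(L^2).
$$
By \eqref{drift}, $h(t'')-h(t')=(c+o(1))(t''-t')$ for any two times of the group. So the group splits into at most three consecutive parts, on which $h<1$, $1\le h\le1+\eta$ and $h>1+\eta$ respectively. The middle part has diameter at most $C\eta$. The other two have been treated.

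\emph{Step 2.} Let $\varepsilon\to0$, continuing the minimizers beyond $S$ with $v=0$. Along a subsequence the number and kinds of the intervals are constant and their ends converge. The first three terms of \eqref{cost} tend to zero. Hence Lemma \ref{comp} gives a process on $[0,T]$ from $z_0$ to $z_1$. Since $\phi\to0$ in $L_2$, every nondegenerate limit interval is an arc. So the given process is equivalent to one with a bounded number of arcs, which stays within $Cr$ of $\bar z$.

\emph{Step 3.} We return to the original system and take $\bar z\in K$. We claim that there is $r>0$ with the following property. Every process with $T\le r$ and $|z(t)-\bar z|\le r$ on $[0,T[$ is equivalent to one with a bounded number of arcs, at distance at most $\omega$ from it. In each case below the distance is at most $Cr$, so the changes made to the system far from $\bar z$ are irrelevant.

If $\bar y\notin\partial D$ or $\bar w\ne0$, there is no contact time in $[0,T[$. We apply Step 2 in the setting (F), with final state $z(T-0)$. The new function $y$ stays away from the walls or is strictly monotone. So it satisfies the constraint and produces the same shock at $T$, if there is one.

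Let $\bar y\in\partial D$ and $\bar w=0$. The reflection $y\mapsto-\delta-y$, with the signs of $w,u,\nu,b$ reversed, preserves our class of systems. So we may assume that $\bar y=0$ and ignore the other wall. If $\bar h\ge-1$, Step 2 applies in the setting (W). If $\bar h<-1$, then $w$ is strictly decreasing along every process near $\bar z$. We cut the process at the maximum point of $y$ and use (F) on each of the two parts. On each part the new $w$ is monotone and has the same end values as before. So the new $y$ is strictly monotone and satisfies the constraint.

\emph{Step 4.} Cover $K$ by finitely many balls with centres $\bar z$ and radii $r(\bar z)/2$. Let $r_0$ be the least of these radii. By \eqref{apr}, the variation of a trajectory in $K$ is at most $C_K(1+T)$. Put $t^0=0$, and let $t^{i+1}$ be the first time $t>t^i$ at which $|z(t)-z(t^i)|\ge r_0$, or $t=t^i+r_0$, or $t=T$. There are at most $1+(C_K+1)(1+T)/r_0$ such intervals. Step 3 applies to each of them, and we concatenate the results.
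\end{proof}

\section{The time-optimal problem}

We keep the hypotheses of Theorem \ref{main} on the system. Consider the problem of steering $z_0$ to a given set in minimum time, the minimum being taken over all processes.

\begin{theorem}\label{opt}
Suppose that this problem has an optimal process whose trajectory does not meet $\Sigma$. Then it has an optimal process $(\hat z,\hat u)$ with finitely many arcs such that $\hat z$ is the only solution corresponding to $\hat u$ and starting at $z_0$.
\end{theorem}

\begin{proof}
If a left limit of the trajectory lies in $\Sigma$, there is no shock at that time. So the closure of the trajectory is a compact set disjoint from $\Sigma$. Theorem \ref{main}, with small $\omega$, gives an optimal process $(\hat z,\hat u)$ that has finitely many arcs and avoids $\Sigma$.

Let $z$ be another solution for $\hat u$. The state after a shock is determined by the state before it. So it suffices to show that $z(s)=\hat z(s)$ implies $z=\hat z$ just after $s$. This is clear if $s$ is not a contact time. Let, say, $y(s)=0$. If the next arc is idle, then $v=h(z)-h(\hat z)$. By \eqref{apr}, $|z(t)-\hat z(t)|\le C\int_s^t|z-\hat z|dt'$, and so $z=\hat z$.

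Otherwise $\hat u$ is constant and equal to $\pm1$ after $s$. If $v(s+0)=0$, then \eqref{apr} gives
$$
v(t)=c\,(t-s)+o(t-s)+O\Big(\int_s^t|v|dt'\Big),\qquad t\downarrow s,
$$
where $c=\langle\nabla_xh,F\rangle$ at $z(s)$ is not zero. So, whether or not $v(s+0)=0$, the function $v$ has the same strict sign for both solutions just after $s$. If $v>0$, no flight can start, and both solve the ordinary differential equation of the locked system. If $v<0$, both leave the wall and solve the equation of the free system.
\end{proof}

In \cite{PFS} the reaction is approximated by $\gamma y_+w_+$, and the limits as $\gamma\to\infty$ are called backlash solutions. By \cite[Theorem 1]{PFS}, every sequence of approximating solutions with a fixed control has a subsequence converging to an MSMM solution. So, for systems covered by both papers, such as Example \ref{ex2}, the whole approximating family with the control $\hat u$ converges to $\hat z$. Under the hypothesis of Theorem \ref{opt}, the two notions of solution therefore give the same minimum time.

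\begin{theorem}\label{sub}
Let $h$ and $\psi$ be analytic. Suppose that all processes starting at $z_0$ and of duration at most $T$ stay in a compact set disjoint from $\Sigma$. Then the set of pairs $(t,z(t))$, $t\le T$, attained by these processes is subanalytic. So is the graph of the minimum time function on the set reachable within time $T$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, it suffices to use processes with a bounded number of arcs. Each arc is an integral curve of one of finitely many analytic vector fields. After subdividing the arcs, we need their flows only on a compact box of states and times, near which these flows are analytic. A shock is given by an affine map. A sequence of arcs is a process if and only if the shock rule holds at the junctions and certain analytic inequalities hold along each arc. So both sets are defined from analytic inequalities on compact boxes by finitely many Boolean operations and quantifiers. Such sets are subanalytic by Gabrielov's theorem of the complement \cite{Gab}.
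\end{proof}

For the drive of Example \ref{ex1} with $c_2>0$, or with no friction, Theorems \ref{main}--\ref{sub} hold with no restriction on the trajectories. For the piston of Example \ref{ex2}, Theorem \ref{opt} applies unless every optimal trajectory passes through one of the two critical points.

\section{Examples}

We now show that two hypotheses of Theorem \ref{main} cannot be omitted. In both examples $D=]-\infty,0]$.

\subsection{A trajectory meeting the critical set}

Let $f(t)=\exp(-1/t)\sin(1/t)$ for $t>0$ and $f(t)=0$ otherwise. Consider
$$
\dot x^1=1,\qquad dx^2=d\nu,\qquad\dot y=w,\qquad dw=(f(x^1)-1+u)dt-d\nu .
$$
This system has the form \eqref{s1}--\eqref{s3}, and $0\in\Sigma$. By the existence theorem of \cite{MM}, there is a process on $[0,1]$ starting at $0$ with $u\equiv1$. Since $(x^2+w)(1)=\int_0^1(f-1+u)dt$, every equivalent process also has $u\equiv1$. Such a process cannot begin with a locked or idle arc, because $f$ changes sign arbitrarily near $0$. It cannot begin with a free arc either, because then
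$$
y(t)=\tfrac12t^4\exp(-1/t)\,(\cos(1/t)+O(t))
$$
would take positive values. So no equivalent process has finitely many arcs.

\subsection{A nonlinearity not directed along the contact force}

Consider a weight supported by the motor, together with one more coordinate:
\begin{equation}\label{ful}
\dot\xi=X^2,\quad\dot X=V,\quad dV=-\tfrac12dt+d\nu,\quad\dot y=w,\quad dw=u\,dt-d\nu .
\end{equation}
Here $h=0$, so the critical set is empty. The only departure from \eqref{s1} is the term $X^2$.

\begin{theorem}
System \eqref{ful} has a process such that every equivalent process has infinitely many shocks.
\end{theorem}

\begin{proof}
Fix a large $T$. Minimize $\int_0^TX^2dt$ over the processes that take $(X,V,y,w)$ from $0$ to $(1,0,0,0)$. Any motion with $|\ddot X|\le1/2$ can be realized with $y\equiv0$; we call this a contact motion. Hence a minimizer exists by Lemma \ref{comp}, and its cost is at most $\rho_0^5$, with $\rho_0$ independent of $T$. Every equivalent process is also a minimizer. We show that each minimizer has infinitely many shocks.

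Let $E(t)=\int_0^tX^2ds$. We claim that there is an integer $k$ such that
$$
E(t)\le\rho^5\ \text{ and }\ t\ge(k+1)\rho\quad\Longrightarrow\quad E(t-k\rho)\le(\rho/2)^5 .
$$
By homogeneity we may take $\rho=1$. On some unit interval in $[t-k,t]$ we have $\int X^2ds\le1/k$. The function $X(s)+s^2/4$ is convex. So, for large $k$, both $X$ and $V$ are uniformly small on the middle third of this interval. This third contains a contact time $s\ge1$, since $\dot V=-1/2$ in flight. The state at $s$ can be reached by resting and then making a contact motion of duration one and of small cost. By optimality $E(s)\le2^{-5}$, which proves the claim. Iterating, we see that $E(T-2k\rho_0)=0$ if $T\ge(2k+1)\rho_0$.

Let $[0,t_0]$ be the largest initial segment on which $X=0$. Then $0<t_0<T$, and $V=y=w=0$ on this segment. Suppose that there are finitely many shocks. There are two cases.

\emph{Case 1: a flight $]t_0,t_1[$ ends with a shock $W>0$.} Rescale this flight, keeping $t_1$ fixed, so that the shock becomes $W+\epsilon$. Its length grows by $O(\epsilon)$. On the new flight prescribe
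$$
X(t)=-\tfrac14(t-t_0)^2+\epsilon\,(t_1-t).
$$
The initial values of $X,V$ are $O(\epsilon)$, so they can be reached by a contact motion of cost $O(\epsilon^2)$. The state after the shock is unchanged. The cost changes by
$$
-\frac\epsilon2\int_{t_0}^{t_1}(t-t_0)^2(t_1-t)dt+O(\epsilon^2)<0,
$$
a contradiction.

\emph{Case 2: there is a contact time $t_1>t_0$ with no shock in $[0,t_1]$.} Then $d\nu=\lambda\,dt$ on $[0,t_1]$, with $0\le\lambda\le1$. So $X$ solves Fuller's problem \cite{Ful} on this segment, with fixed ends. The maximum principle gives a function $\beta$ such that $\ddot\beta=-X$ and $\lambda$ maximizes $\beta\lambda$. The problem is normal because $\lambda=1/2$, and hence $\beta=0$, on $[0,t_0]$. We have
$$
\frac d{dt}(\beta V-\dot\beta X)=\tfrac12|\beta|+X^2 ,
$$
so all zeros of $\beta$ after $t_0$ are simple. The function $\beta$ cannot keep a sign just after $t_0$, since $\beta^{(4)}=-\frac12{\rm sign}\,\beta$ and the initial data are zero. Hence there is $\tau\in\,]t_0,t_1[$ with $\beta(\tau)=0<\dot\beta(\tau)$. At $\tau$ the force $\lambda$ switches from $0$ to $1$.

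Realize $X$ on $[0,t_1]$ by a contact motion, and replace the force on $]\tau,\tau+\epsilon[$ by a shock of size $\epsilon$ at $\tau+\epsilon$. This is done by a flight of length $(1+\sqrt2)\epsilon$, with $u=-1$ followed by $u=1$, which starts while $\lambda=0$. It changes $X$ by $O(\epsilon^2)$ and does not change $V(t_1)$. We restore the end conditions at $t_1$ by changing $\lambda$ by $O(\epsilon^2)$ on $[0,t_0]$, where $\beta=0$. Integrating by parts twice, we find that the cost changes by
$$
-2\Big(\epsilon\beta(\tau+\epsilon)-\int_\tau^{\tau+\epsilon}\beta\,dt\Big)+O(\epsilon^4)=-\dot\beta(\tau)\epsilon^2+O(\epsilon^3)<0 .
$$
This contradiction completes the proof.
\end{proof}

If time is added to the coordinates of the load, these processes are exactly the time-optimal ones between their end points. So, with polynomial data and absolutely inelastic shocks, optimality alone can force the shocks to accumulate.

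\end{document}
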